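# On an Alphabet Size Threshold for Approximating the Stochastic Complexity of Bayesian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The stochastic complexity of a Bayesian network contains a normalizing sum over all data tables. Already for trees, the running times of the published exact methods are exponential in the number of values of the variables. In this paper we show that sufficiently many values make the sum easy to approximate, with no restriction on treewidth. Let $n$ be the data size, let $\Delta$ bound the sizes of the Markov blankets, and let $k$ be the smallest number of values of a variable, truncated at $n$. Fix $c>0$ and $A\ge1$. If $k^2\ge\Delta n^{1+c}$ and there are at most $n^A$ variables, then a randomized polynomial-time algorithm computes the stochastic complexity within $n^{-A}$. We also show that this threshold is sharp in the exponent. For every fixed rational $\gamma\in(1/2,1)$, if all variables have $K=\lceil n^\gamma\rceil$ values and $\Delta$ may be as large as $(K^2/n)\log^7n$, then even an error of $n^2$ is NP-hard to achieve.

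## 1. Introduction

In the Minimum Description Length approach to model selection, models are compared by the code lengths that they give to the data [15]. The code with the smallest worst-case regret is based on the normalized maximum likelihood (NML) distribution [18]. For a Bayesian network $G$ and a table $x$ with $n$ rows, its length is the *stochastic complexity*

$$SC(x\mid G)=-\log\hat P(x)+\log\mathcal C_G(n),\tag{1}$$

where $\hat P(x)$ is the maximized likelihood and

$$\mathcal C_G(n)=\sum_y\hat P(y).\tag{2}$$

The sum runs over all tables with $n$ rows, and it is the only difficult part of (1). Logarithms are natural.

For one variable with $K$ values the sum, denoted by $\mathcal C(K,n)$, can be computed in linear time [9], and its asymptotics for large alphabets are known [21]. Naive Bayes models are also tractable [11]. For forests, the algorithm of [12] has the numbers of values in the exponent of its running time. For general networks one uses Monte Carlo estimates [16], or replaces NML by the factorized or quotient criteria [20, 19]. These approaches do not give (2) to a prescribed precision with a polynomial time bound. The hardness result of [8] concerns the search for a parent set, and the recent approximation scheme of [14] counts unweighted two-way tables with fixed margins.

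Mononen and Myllymäki [13] proposed to study the sum *horizontally*, as a function of the numbers of values. They found a recurrence that applies once the values outnumber the data points, and suggested that this direction might lead to efficient algorithms for trees and more general networks. We ask how many values are needed for that to happen.

Let $G$ have $m$ nodes, and let node $v$ have $K_v$ values. Two nodes are *neighbors* if they are adjacent or have a common child, so the neighbors of a node form its Markov blanket. Let $\Delta\ge1$ bound the number of neighbors, and put $k_v=\min(K_v,n)$ and $k=\min_vk_v$. Our main result, Theorem 8, approximates $\log\mathcal C_G(n)$ within $n^{-A}$ in randomized polynomial time whenever

$$m\le n^A\qquad\text{and}\qquad k^2\ge\Delta n^{1+c},\tag{3}$$

where $c>0$ and $A\ge1$ are fixed. Thus $n^{1/2+c}$ values are enough for all networks of bounded degree and polynomial size. Theorem 9 gives NP-hardness within a polylogarithmic factor of $k^2=\Delta n$, for $k=\lceil n^\gamma\rceil$ and $1/2<\gamma<1$. The situation resembles the counting of graph colorings, which becomes easy when there are many colors [5], but here the threshold also depends on the data size.

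The algorithm has two parts. First we fix how often each variable takes each value, and show that the remaining sum is governed by a polynomial in a few power sums of these counts. Then we sum over the counts with a Markov chain. We begin with the horizontal structure.

## 2. Horizontal Generating Functions of a Network

For a set $S$ of nodes, the rows of a table fall into *groups* that agree on $S$. Let $\Phi_S=\prod N^N$, where $N$ runs over the sizes of the groups. With $pa(v)$ the parent set of $v$ and $fa(v)=pa(v)\cup\{v\}$ its family, we have

$$\hat P(x)=\prod_v\frac{\Phi_{fa(v)}(x)}{\Phi_{pa(v)}(x)}.$$

Adding a row to a group of size $N$ multiplies $\Phi_S$ by $g(N)=(N+1)^{N+1}/N^N$. This function is increasing, and it satisfies $g(N)\le e(N+1)$ and $1\le g(N)\le1+5N\le6^N$.

The following elementary fact was conjectured in [13] for Naive Bayes models and suggested there for trees.

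**Theorem 1** *For every network and every node $v$, the sum $\mathcal C_G(n)$ is a polynomial of degree $n$ in $K_v$. Hence its horizontal generating function $\sum_{K_v}\mathcal C_G(n)u^{K_v}$ is rational with denominator $(1-u)^{n+1}$.*

**Proof 1** The value $\hat P(x)$ depends only on the partitions $\pi_v$ of the rows induced by the columns. In terms of falling factorials,

$$\mathcal C_G(n)=\sum_{\pi}\hat P(\pi)\prod_v(K_v)_{|\pi_v|}.\tag{4}$$

Here $|\pi_v|\le n$, and the terms with $|\pi_v|=n$ have positive coefficients. □

### 2.1. Separating the Counts

Until the end of Section 4 we assume (3) and let $n$ be large. Put

$$\ell=\lceil\log n\rceil,\quad s_v=n/k_v,\quad M_v=\lceil\ell^6s_v\rceil,\quad M=\max_vM_v,\quad\eta=\Delta n/k^2.$$

We write $X\lesssim Y$ or $X=\tilde O(Y)$ for $|X|\le\ell^{O(1)}Y$, and call a quantity *negligible* if it is $n^{-\omega(1)}$. All estimates are uniform over the networks that satisfy (3). Note that $1/n\le\eta\le n^{-c}$ and $\Delta M^2/n\lesssim\eta$.

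We may assume that $K_v\le K^*=\lceil n^{2A+4}\rceil$ for all $v$. To see this, fix all cells of a table except one in column $v$. Compared with an unused value, a used value does not increase the likelihood of any child of $v$. It multiplies the likelihood of $v$ by some $g(N)\le1+5N$, and these numbers $N$ sum to at most $n$. So under the NML distribution, column $v$ has a repeated value with probability at most $6n^2/(K_v-n)$. The part of (4) with no repetition is $(K_v)_n$ times a quantity independent of $K_v$. Replacing each $K_v>K^*$ by $K^*$ and multiplying by $(K_v)_n/(K^*)_n$ therefore causes a total relative error $O(n^{-A-2})$.

For a non-root node $w$, let $W_w=\Phi_{fa(w)}$ if $w$ has one parent, and $W_w=\Phi_{fa(w)}/\Phi_{pa(w)}$ otherwise. Put $W=\prod_wW_w$. The sets occurring in these factors are called *scopes*. A scope consists of at least two mutual neighbors, and each node is in at most $2\Delta+1$ scopes.

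Let $\rho_v$ be the number of children whose only parent is $v$, plus one if $v$ is not a root. We call $v$ *free* if $\rho_v=0$. Let $N_{va}$ be the number of occurrences of value $a$ in column $v$, and let $Z(\mathbf N)$ be the average of $W$ over the tables with counts $\mathbf N$. Then

$$\mathcal C_G(n)=C_0\sum_{\mathbf N}Z(\mathbf N)\prod_v\Big(\Phi_{\{v\}}^{-\rho_v}\prod_ap(N_{va})\Big),\qquad p(N)=\frac{N^Ne^{-N}}{N!},\tag{5}$$

where $C_0=(n!e^n)^mn^{-n\cdot\#\text{roots}}$. The sequence $p$ is decreasing and $p(N)\asymp(N+1)^{-1/2}$.

Counts for $v$ are *admissible* if they sum to $n$, none exceeds $M_v$, and at most $2k_v$ are nonzero. We allow more than $K_v$ values, since excess values will be needed in Section 4.1. Zero counts do not affect $Z$, so in the next section we index admissible counts by $a=1,\dots,2k_v$.

## 3. Tables with Fixed Counts

Fix admissible counts and exponents $t_w\in[0,1]$. In Sections 3.1 and 3.2, $W$ stands for $\prod_wW_w^{t_w}$, and $P$ is the distribution proportional to $W$ on the tables with these counts. We use switchings, as in the enumeration of sparse contingency tables [4]. Recurrences for local probabilities were used in a related setting in [10].

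A *pattern* $\sigma$ assigns values to some cells, and $P(\sigma)$ is the probability that a table contains it. Let $W(\sigma)$ be the weight obtained by filling all other cells with distinct new symbols, and put

$$\nu(\sigma)=W(\sigma)\prod_{(i,v)\in\sigma}k_v^{-1}.$$

If $\sigma\subseteq\tau$ and $\tau$ has bounded size, then $W(\tau)=O(W(\sigma))$. Indeed, the parent set factors are in the denominator, and a set is the family of at most one node.

### 3.1. Upper Bounds by Switching

**Lemma 2** *For patterns of bounded size, $P(\sigma)\lesssim\nu(\sigma)$, up to a negligible additive term.*

**Proof 2** Call a cell $(i,v)$ *isolated* if no other row agrees with row $i$ on $\{u,v\}$ for any neighbor $u$ of $v$. A swap of the cells $(i,v)$ and $(j,v)$ is *clean* if both are isolated afterwards. Each value occurs at most $M$ times in its column, so for a given $i$ all but $O(\Delta M^2)=o(n)$ rows $j$ give a clean swap.

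Let $N_i^S$ be the size of the group of row $i$ on $S$ in a table $x$. A clean swap from $x$ to $y$ increases none of these sizes on any scope, and for every scope $S\ni v$,

$$\Phi_S(x)/\Phi_S(y)=g(N_i^S-1)\,g(N_j^S-1).\tag{6}$$

The *load* of a cell $(i,u)$ is $\sum_w(N_i^{fa(w)}-1)$, summed over the children $w$ of $u$. A node is *light* if all its cells have load at most $R=\lceil\log\log n\rceil$. We first show that all nodes are light except with negligible probability.

Fix a topological order, a node $u$, a child $w$ of $u$ and a row $i$. Condition on all nodes after $u$ being light, and on all columns other than $w$. Let $E_N$ be the event $N_i^{fa(w)}=N$. From $x\in E_N$ with $N\ge2$ we reach $y\in E_{N-1}$ by a clean swap of $(i',w)$ and $(j,w)$, where $i'\ne i$ is in the group of $i$. There are at least $(N-1)n/2$ such swaps, and they preserve the conditioning.

Let $b_j$ be the configuration of $pa(w)$ in row $j$, and let $N_y(b,a)$ count the rows of $y$ with configuration $b$ and value $a$. Since $w$ is light, (6) gives

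$$W(x)/W(y)\le6^{2R}\,eN\,\big(1+5N_y(b_j,y_{i'w})\big).$$

Given $y$, there are at most $M$ choices for each of $i'$ and $j$, because $b_{i'}=b_i$ and $y_{jw}=y_{iw}$. The possible rows $j$ have distinct configurations $b_j$, since their cells are isolated. Thus the last factor sums to at most $6M^2$ over $i'$ and $j$. Double counting gives $P(E_N)\le\epsilon P(E_{N-1})$ for some $\epsilon\lesssim M^2/n$, and so $P(E_N)\le\epsilon^{N-1}$ under the conditioning.

The terms of the load that belong to children earlier than $w$ do not depend on column $w$. Taking $\zeta=1/(2\Delta\epsilon)$, we therefore get $E\zeta^{\text{load}}\le(1+1/\Delta)^\Delta\le e$, conditionally on the nodes after $u$ being light. Summing over $i$ and $u$, some node fails to be light with probability at most $emn(2\Delta\epsilon)^R$. This is negligible.

Now let $\sigma$ assign $a$ to $(i,v)$, and let $\sigma'$ omit this cell. Take a table $x\supseteq\sigma$ with all nodes light. At least $n/2$ rows $j$ outside $\sigma$ give a clean swap of $(i,v)$ and $(j,v)$. The result $y$ contains $\sigma'$, has all nodes light, and arises at most $M_v$ times, because $y_{jv}=a$. In (6) the families contribute at most $6^{4R}$. Each parent set contributes at least as much to the denominator as it does within $\sigma$. Hence $W(x)/W(y)\lesssim W(\sigma)/W(\sigma')$. Since $M_v/n\lesssim1/k_v$, induction on $|\sigma|$ completes the proof. □

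### 3.2. A Recurrence for Patterns

**Lemma 3** *Fix $h\ge0$. For each pattern $\sigma$ of bounded size we can construct, in polynomial time, a polynomial $Q_\sigma$ of bounded degree in the counts such that for all admissible counts*

$$P(\sigma)=Q_\sigma(\mathbf N)+\tilde O(\eta^h\nu(\sigma))+n^{-\omega(1)}.$$

*For $h=1$ we may take $Q_\sigma=W(\sigma)n^{-|\sigma|}\prod_{v,a}(N_{va})_{\sigma_{va}}$, where $\sigma_{va}$ is the number of cells of $\sigma$ in column $v$ with value $a$.*

**Proof 3** We suppress negligible terms, of which there will be polynomially many. Let $\sigma,\sigma',i,v,a$ be as above, and put $\alpha=W(\sigma)/W(\sigma')=O(1)$. Let $J$ be the set of rows that do not meet $\sigma$. For $j\in J$, let $\sigma_j$ be $\sigma'$ together with the value $a$ at $(j,v)$. Swapping $(i,v)$ and $(j,v)$ is a bijection from the tables $x\supseteq\sigma$ to the tables $y\supseteq\sigma_j$.

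An *obstruction* is an event that two specified rows, at least one of them $i$ or $j$, agree on a specified scope $S\ni v$, in a specified one of $x$ and $y$. We exclude the agreements in $x$ that involve only cells of $\sigma$. If no obstruction occurs, then $W(x)=\alpha W(y)$. Therefore

$$P(\sigma,\text{ no obstruction})=\alpha P(\sigma_j,\text{ no obstruction}).\tag{7}$$

We expand the left side. The right side is treated in the same way, using $\alpha\nu(\sigma_j)=\nu(\sigma)$.

An obstruction is a system of equalities between cells of $x$, one in each column of $S$, and it involves at least one cell outside $\sigma$. When we sum $\nu$ over the values of new cells, each equality that involves a new cell contributes a factor $O(1/k)$. By Lemma 2, applied to $q$ columns of each scope, the obstructions with $|S|>q$ have total probability $\lesssim\Delta nk^{|\sigma|-q}\nu(\sigma)$. For a large constant $q$ we may discard them.

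To the remaining obstructions we apply inclusion–exclusion. An intersection of boundedly many obstructions is a disjoint union of patterns $\tau\supseteq\sigma$ of bounded size. To bound $\sum\nu(\tau)/\nu(\sigma)$, add the obstructions one at a time. There are three kinds of steps.

- An obstruction with no new cell can be chosen in $O(1)$ ways.
- An obstruction with a new row can be chosen in $O(\Delta n)$ ways, and has at least two equalities with new cells. Its total factor is $O(\Delta n/k^2)=O(\eta)$.
- An obstruction with a new cell but no new row has total factor $O(\Delta/k)=O(\eta)$.

The first step always adds a cell. A bounded set of cells supports only boundedly many obstructions, so any sufficiently large constant number of distinct obstructions includes $h$ steps that add cells. By the Bonferroni inequalities and Lemma 2, we may truncate at a constant order with error $\tilde O(\eta^h\nu(\sigma))$.

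Now average (7) over $j\in J$. Column $v$ contains the value $a$ exactly $N_{va}$ times. So $\sum_jP(\sigma_j)$ equals $(N_{va}-\sigma'_{va})P(\sigma')$, minus $O(1)$ terms in which $a$ is put in a row outside $J$. As $1/|J|=O(\eta)$, we obtain

$$P(\sigma)=\alpha\frac{N_{va}-\sigma'_{va}}{|J|}P(\sigma')+\sum_\tau c_\tau P(\tau)+\tilde O(\eta^h\nu(\sigma)).\tag{8}$$

The sum has polynomially many patterns of bounded size. Its coefficients are explicit, do not depend on the counts, and satisfy $\sum|c_\tau|\nu(\tau)=O(\eta\nu(\sigma))$.

For $h=0$ take $Q_\sigma=0$. For $h\ge1$ take $Q_\emptyset=1$ and use (8), with the approximation of order $h$ for $\sigma'$ and those of order $h-1$ for the patterns $\tau$. The recursion has bounded depth. For $h=1$ it gives the stated formula, since replacing $|J|$ by $n$ causes a relative error $O(\eta)$. □

### 3.3. Power Sums

For a constant $D\ge2$, chosen in the next lemma, define

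$$z_v=(z_{v2},\dots,z_{vD}),\qquad z_{vr}=\frac1{k_v}\sum_a\Big(\frac{N_{va}}{s_v}\Big)^r,\qquad\hat z_v=z_{v2}-\frac1{s_v}.$$

On admissible counts, $z_v$ takes polynomially many values and $|z_v|\lesssim1$. Let $d_{uv}$ be the number of nodes whose parent set is exactly $\{u,v\}$. Put

$$\beta_{uv}=\tfrac12(1-4^{-d_{uv}})s_us_v$$

if $s_u,s_v\ge100$, and $\beta_{uv}=0$ otherwise. Let $b_v=\sum_u\beta_{uv}$, so that $b_v\le\Delta n^2/k^2=\eta n$. Finally, put $B_v=k_v+b_v$ if $v$ is free, and $B_v=n$ otherwise.

**Lemma 4** *For some constant $D$ we can construct, in polynomial time, a polynomial $F(z)$ of degree at most $D$ with $|F-\log Z|\le n^{-A-1}$ on admissible counts. If we write*

$$F=-\sum_{\{u,v\}}\beta_{uv}\hat z_u\hat z_v+F_1,\tag{9}$$

*then changing the admissible counts of one node $v$ changes $F_1$ by $\tilde O(\eta B_v)$.*

**Proof 4** With all exponents equal to $t$ we have $\log Z=\int_0^1\sum_wE_t\log W_w\,dt$. The derivative of the integrand is the variance of a polynomially bounded quantity, so a Riemann sum with polynomially many points is accurate enough. It remains to approximate each $E_t\log\Phi_S$.

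Let $q$ be a large constant. Since $N\log N\le\binom N2\log4$, Lemma 2 shows that a scope with more than $q$ nodes contributes $\tilde O(n^2k^{-q})$, and it can be omitted. For the other scopes we use Newton's interpolation formula

$$N\log N=\sum_{r=2}^q c_r\binom Nr+O\Big(\binom N{q+1}\Big).$$

The expected number of sets of $q+1$ rows that agree on a scope is $\tilde O(n\eta^q)$. Each main term is a sum of pattern probabilities, and Lemma 3 with a large $h$ approximates it by a polynomial in the counts.

Now symmetrize the resulting polynomial over the values of each node. The error bound is preserved, because $Z$ is symmetric. A symmetric polynomial of bounded degree is a polynomial in boundedly many power sums, and the first power sum is $n$. This gives $F$. Its coefficients are polynomially bounded, so they can be rounded to $O(\log n)$ bits.

For the second claim, let $t_w=t$ for $v$ and its children, and $t_w=1$ elsewhere. At $t=0$ the weight does not involve column $v$. So, up to a term independent of the counts of $v$, $\log Z$ is the integral of $\sum_wE_t\log W_w$, where $w$ runs over these nodes only. By Lemma 2 this is $\tilde O(\Delta n^2/k^2)=\tilde O(\eta n)$. As $b_v\le\eta n$, the claim follows when $v$ is not free.

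Let $v$ be free. The scopes with at least three nodes contribute $\tilde O(\Delta n^2/k^3)=\tilde O(\eta k)$. Every other scope involved is a parent set $\{u,v\}$. Those with $\min(s_u,s_v)<100$ contribute $\tilde O(\Delta n/k)=\tilde O(\eta k)$ in total. For the rest, put $d=d_{uv}$ and use $N\log N=\binom N2\log4+O(\binom N3)$. Lemma 3 with $h=1$ for pairs of rows, and Lemma 2 for triples, give

$$E_t\log\Phi_{\{u,v\}}=4^{-td}s_us_v\Big(\frac{\log4}2\,\hat z_u\hat z_v+\tilde O(\eta)\Big)+n^{-\omega(1)}.$$

Multiplying by $-d$ and integrating yields $-\beta_{uv}(\hat z_u\hat z_v+\tilde O(\eta))$. Summing over $u$ proves the claim. □

We will also need bounds on derivatives. These follow from the bounded degree alone.

**Lemma 5** *Let $Q$ be a polynomial of degree at most $D$.*

*(i) If $Q$ depends only on $z_v$, then its nonconstant coefficients are at most a constant times its oscillation over the admissible $z_v$.*

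*(ii) Suppose that $|Q|\le1$ at all admissible $z$. At any such $z$, the oscillations obtained by varying a single $z_v$ sum over $v$ to at most $4D^2$.*

**Proof 5** (i) Let $\epsilon>0$ be a small constant. For $j=2,\dots,D$, take $t_j\lfloor\epsilon k_v\rfloor$ counts equal to $j\lceil s_v\rceil$, where $t_j\in\{0,\dots,D\}$. Complete the sum to $n$ with counts $\lceil s_v\rceil$ and one remainder, which does not depend on $t$. These counts are admissible, and $z_v$ is a bounded affine function of $t$. Up to row factors of order one, its matrix is $(j^r-j)_{2\le r,j\le D}$, which is invertible by the Vandermonde determinant. Interpolation on the grid of vectors $t$ gives the claim.

(ii) For each $v$, let $z_v'$ maximize $Q$ with the other arguments fixed at $z$. Replace each $z_v$ by $z'_v$ independently with probability $t$. The expected value of $Q$ is a polynomial in $t$ of degree at most $D$, bounded by one on $[0,1]$. Its derivative at zero is the sum of the individual increases, and it is at most $2D^2$ by Markov's inequality for polynomials. The same holds for the decreases. □

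## 4. Summing over the Counts

### 4.1. Removing Large Counts

The switchings say nothing about tables in which some value is very frequent. We handle these by giving the variable excess values.

Let $\omega_v(z_v)$ be the sum of $\prod_ap(N_a)N_a^{-\rho_vN_a}$ over the vectors of $K_v$ counts that are smaller than $M_v$, sum to $n$ and have power sums $z_v$. Dynamic programming over the values, with the partial power sums as the state, tabulates $\omega_v$ in polynomial time.

**Lemma 6** *We have*

$$\mathcal C_G(n)=\big(1+O(n^{-A-1})\big)\,C_0\sum_ze^{F(z)}\prod_v\omega_v(z_v).\tag{10}$$

**Proof 6** Given any counts $\mathbf N$, write each count as $N_{va}=jM_v+r$ with $0\le r<M_v$. Replace it by $r$, and add $j$ excess values with count $M_v$. The result $\mathbf N^*$ is admissible.

Up to a constant factor, $Z\prod_v\Phi_{\{v\}}^{-\rho_v}$ is the average of $\exp\big(n\sum_w\hat I(w;pa(w))\big)$, where $\hat I$ is the empirical mutual information. Splitting values cannot decrease mutual information. A random splitting of a uniform table with counts $\mathbf N$ is a uniform table with counts $\mathbf N^*$. Hence

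$$Z(\mathbf N)\prod_v\Phi_{\{v\}}(\mathbf N)^{-\rho_v}\le2U(\mathbf N),\qquad U(\mathbf N)=e^{F(\mathbf N^*)}\prod_v\Phi_{\{v\}}(\mathbf N^*)^{-\rho_v}.$$

By (5), Lemma 4 and symmetry, it suffices to show that $N_{v1}\ge M_v$ has negligible probability under the distribution proportional to $U(\mathbf N)\prod_{u,a}p(N_{ua})$.

Fix $v$ and omit it from the notation. Put $T=N_2+\dots+N_{\ell+1}$. Given $N_1\ge M$, symmetry and Markov's inequality give $T\le4\ell s$ with probability at least $1/2$. In that case replace $N_1$ by $N_1-M$, and replace $N_2,\dots,N_{\ell+1}$ by any counts that sum to $M+T$ and are at most $3M/\ell$.

This operation multiplies $U$ by at least $1/2$. To check it, note that only $\ell+1$ entries of $\mathbf N^*$ change, so $z_v$ moves by $\tilde O(1/k_v)$.

- If $v$ is not free, then $F$ changes by $\tilde O(\eta s)=o(M)$, by Lemmas 4 and 5(i). Meanwhile $\Phi_{\{v\}}$ is multiplied by at most $(3M/\ell)^{M+T}M^{-M}\le e^{-M}$, and $\rho_v\ge1$.
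- If $v$ is free, then $z_{v2}$ decreases by at least $\ell^{12}/(2k_v)$. By the Cauchy–Schwarz inequality, $\hat z_u\ge0.49$ whenever $\beta_{uv}\ne0$. So the first term of (9) increases by at least $b_v/k_v$, while $F_1$ changes by $\tilde O(\eta(1+b_v/k_v))$.

Now fix $N_1$, $T$ and all the counts that the operation leaves unchanged. These data can be recovered from its result. The old vectors $(N_2,\dots,N_{\ell+1})$ have total $p$-weight at most

$$e^{T/s}\Big(\sum_Np(N)e^{-N/s}\Big)^\ell=O(\sqrt s)^\ell.$$

For a new vector, the first $\ell-1$ entries can be chosen freely in $[M/\ell-M/\ell^2,\,M/\ell]$. So the new vectors have total $p$-weight at least $(M/2\ell^2)^{\ell-1}\,\Omega(M^{-1/2})^\ell$. Since $M\ge\ell^6s$, the ratio of the new weight to the old one is at least $M^{-1}\Omega(\ell)^\ell=n^{\omega(1)}$. □

### 4.2. The Distribution of One Node

Next we bound the fluctuations of $z_v$ when the other nodes are fixed. For free nodes the first term of (9) is not a small perturbation, so we need an explicit constant below one. It comes from the following identities [3].

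**Proposition 1** *Let $X$ have a density proportional to $\exp(\xi X^2-\lambda X^4)$. Its monic orthogonal polynomials satisfy $P_{j+1}=XP_j-R_jP_{j-1}$ and $EP_j^2=R_1\cdots R_j$, where $R_0=0$ and, for $j\ge1$,*

$$R_j>0,\qquad j/R_j=-2\xi+4\lambda(R_{j-1}+R_j+R_{j+1}).$$

**Lemma 7** *Let $\mu(z_v)\propto\omega_v(z_v)\exp(-\Lambda z_{v2}+Q(z_v))$, where $0.99b_v\le\Lambda\lesssim b_v$, and $Q$ has degree at most $D$ and nonconstant coefficients $\tilde O(\eta B_v)$. Then under $\mu$,*

$$E|z_v-Ez_v|^2\lesssim1/B_v\qquad\text{and}\qquad b_v\operatorname{Var}(z_{v2})\le0.76.$$

**Proof 7** We omit the subscript $v$, so that in this proof $K,k,s,M,b,B$ all refer to node $v$. First suppose that $Q$ is linear. Then the counts are $K$ independent variables, conditioned on their sum $S$ being $n$. Their common distribution is

$$q(N)\propto p(N)N^{-\rho N}\exp\big(\xi y-\lambda y^2+\phi(y)\big),\qquad y=N/s,\quad0\le N<M.$$

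Here $\lambda=\Lambda/k\lesssim\eta s$, and $\phi$ is a polynomial with coefficients $\tilde O(\eta B/k)$. We are free to choose $\xi$, and we choose it so that $ES=n$. Let $\bar z$ be the mean of $z$ before conditioning. We will show that

$$\mu(|z-\bar z|\ge t)\le n^{O(1)}\exp\big(-Bt^2/\ell^{O(1)}\big).\tag{11}$$

Only $t\lesssim1$ matters. Before conditioning, each $z_r$ is a sum of independent terms of size $\tilde O(1/k)$ and total variance $\tilde O(1/k)$. If $B\lesssim k$, Bernstein's inequality gives the required tail. The same tail holds if $K=k$ and $y$ is sub-Gaussian with variance parameter $\tilde O(k/B)$, because $y^r$ has Lipschitz constant $\tilde O(1)$. So for (11) we need one of these two conditions, together with $P(S=n)\ge n^{-O(1)}$.

*Nodes that are not free.* Here $\rho\ge1$. The factor $1/N!$ contributes at most $-1/M$ to the second differences of $\log q$. The factor $N^{(1-\rho)N}$ is log-concave, and $-\lambda y^2+\phi(y)$ contributes $\tilde O(\eta/s)$. So the second differences are at most $-1/(2M)$, and $y$ is sub-Gaussian with parameter $\tilde O(1/s)=\tilde O(k/B)$. This suffices if $K\le n$, and otherwise $B=k$.

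The distribution of $S$ is log-concave with mean $n$. By Jensen's inequality, $\log P(S=n)$ is at least minus the entropy of $S$, so $P(S=n)\ge1/(KM)$. This proves (11).

*Free nodes.* It is enough to argue along a subsequence of an arbitrary sequence of instances with $n\to\infty$. Write $V=\operatorname{Var}N$. There are three cases.

(a) *$s$ is bounded.* Then $-\lambda y^2+\phi(y)\to0$ uniformly, and $q(N)\propto(1+o(1))p(N)\zeta^N$ for some $\zeta$. The mean $n/K$ is bounded and $M\to\infty$, so $\zeta$ stays below a constant smaller than one. Hence $q(0)\asymp1$ and $q(1)\asymp V\asymp n/K$.

(b) *$s\to\infty$ and $\lambda\to\lambda_0<\infty$.* Then $\phi\to0$ uniformly. By Riemann sums and the monotonicity of the mean in $\xi$, the distribution of $y$ converges, locally and with all moments, to the density proportional to $y^{-1/2}\exp(\xi_0y-\lambda_0y^2)$ that has mean one.

(c) *$\lambda\to\infty$.* The exponent has second derivative $-(2+o(1))\lambda$. Also $p(N)\asymp(sy+1)^{-1/2}$, and $y^{-1/2}$ is integrable at zero. So $y$ concentrates at the maximum point of the exponent, which must tend to one. Thus $y$ is sub-Gaussian with parameter $O(1/\lambda)$, and $\sqrt{2\lambda}(y-1)$ is locally asymptotically standard normal on a lattice of span $\sqrt{2\lambda}/s\to0$.

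In (a) and (b) we have $B=O(k)$, and in (c) we have $K=k$ and $1/\lambda=O(k/B)$. In (b) and (c), $q=\Omega(V^{-1/2})$ on an interval of length $\Omega(\sqrt V)$. Hence in all three cases the characteristic function $\varphi$ of $\bar N=N-EN$ satisfies

$$|\varphi(t)|\le1-\Omega(\min(1,Vt^2)),\qquad|t|\le\pi.$$

Moreover $KV=\Omega(n)$ and $M^2=o(n)$, so $\varphi(t/\sqrt{KV})^K\to e^{-t^2/2}$. Fourier inversion and dominated convergence, with integrals over $[-\pi,\pi]$, give

$$P(S=n)\sim\frac1{2\pi}\int|\varphi|^{K-1}\sim(2\pi KV)^{-1/2},\qquad\int t^4|\varphi|^{K-2}=O\big((KV)^{-5/2}\big).\tag{12}$$

This proves (11) for free nodes. The first claim of the lemma follows from (11).

*The constant.* If $v$ is not free, or in case (a), then $b\lesssim\eta B$ and the second claim follows from the first. In cases (b) and (c), let $r$ be $y^2$ minus its orthogonal projection on the span of $1$ and $y$, taken under $q$. On the event $S=n$, the variable $z_2$ differs from $K^{-1}\sum_ar_a$ by a constant. We have

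$$E\Big[\Big(\sum_ar_a\Big)^2;S=n\Big]=\frac1{2\pi}\int\Big(K\,E[r^2e^{it\bar N}]\,\varphi^{K-1}+K(K-1)\,E[re^{it\bar N}]^2\varphi^{K-2}\Big)dt.$$

Orthogonality and the Cauchy–Schwarz inequality give $|E[re^{it\bar N}]|^2\le t^4M^2V\,Er^2$. By (12) and $M^2=o(KV)$,

$$\Lambda\operatorname{Var}(z_2)\le(1+o(1))\,\lambda Er^2.$$

In case (c), $\lambda Er^2\le\lambda E(y-1)^4\to0$. In case (b), the limit of $y$ is $X^2$, with $X$ as in Proposition 1 and $R_1=1$, and the limit of $r$ is $P_4(X)$. Hence $\lambda Er^2\to\kappa=\lambda_0R_2R_3R_4$. Subtracting consecutive equations of the proposition, we get

$$\frac{j+1}{R_{j+1}}-\frac j{R_j}=4\lambda_0(R_{j+2}-R_{j-1}).$$

For $j=1$ this says $4\lambda_0R_2R_3=2-R_2$, so $R_2\le2$ and $\kappa=(2-R_2)R_4/4$. For $j=2$ it gives $R_3=1+R_2-2\kappa$. For $j=3$, dropping the term with $R_5$ gives $R_4/4\le R_3/(1+R_2)$. Combining these,

$$\kappa\le\frac{(2-R_2)(1+R_2)}{5-R_2}\le\frac34.$$

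Therefore $b\operatorname{Var}(z_2)\le0.75/0.99+o(1)<0.759$.

*Nonlinear $Q$.* Let $z^0$ be a most probable point of $\mu$. Define $\mu'$ by replacing $Q$ with its tangent at $z^0$. The results above apply to $\mu'$, and

$$\mu(z)\propto\mu'(z)e^{\epsilon(z)},\qquad|\epsilon(z)|\lesssim\eta B|z-z^0|^2.$$

There are polynomially many points, so by (11) a most probable point $z^1$ of $\mu'$ satisfies $|z^1-\bar z|\lesssim B^{-1/2}$. From $\mu(z^0)\ge\mu(z^1)$ we get $\mu'(z^0)\ge n^{-O(1)}e^{-|\epsilon(z^1)|}$. By (11) this implies $B|z^0-\bar z|^2\lesssim1+\eta B|z^0-\bar z|^2$, and so $|z^0-\bar z|\lesssim B^{-1/2}$.

Consequently, for a large constant $C$, we have $\epsilon=o(1)$ on the ball of radius $\ell^CB^{-1/2}$ around $\bar z$. Outside this ball, both $\mu'$ and $\mu'e^\epsilon$ have negligible mass by (11). Both claims therefore pass from $\mu'$ to $\mu$. □

### 4.3. The Algorithm

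We use path coupling in the following form [2].

**Proposition 2** *Consider a Markov chain on a product of finite metric spaces, with the sum metric. Suppose that any two states differing in one coordinate can be coupled so that one step multiplies their expected distance by at most $1-\alpha$. Then after $t$ steps the total variation distance from stationarity is at most $(1-\alpha)^t$ times the ratio of the largest distance to the smallest positive distance.*

We can now prove the main result.

**Theorem 8** *Fix $c>0$ and $A\ge1$. There is a randomized algorithm that, for every Bayesian network and data size with $m\le n^A$ and $k^2\ge\Delta n^{1+c}$, returns $\log\mathcal C_G(n)$ within $n^{-A}$ with probability at least $3/4$. Its running time is polynomial in $n$ and $\log\max_vK_v$.*

**Proof 8** For bounded $n$ the number of nodes is bounded, and we use (4). Otherwise we construct $F$ and the tables $\omega_v$, and estimate the sum in (10).

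Consider the Gibbs sampler for the distribution proportional to $e^{F(z)}\prod_v\omega_v(z_v)$. It chooses a uniform node $v$ and redraws $z_v$ by listing its possible values. In every state, the Cauchy–Schwarz inequality gives $\hat z_u\ge0.99$ whenever $s_u\ge100$, because there are now no excess values. By Lemmas 4 and 5(i), each conditional distribution satisfies the assumptions of Lemma 7, with $\Lambda=\sum_u\beta_{uv}\hat z_u$.

Put $\theta=\eta^{1/3}$, and define

$$\|\delta\|=|\delta_2|+\theta|\delta|,\qquad w_v=b_v+\theta B_v,\qquad\operatorname{dist}(z,z')=\sum_vw_v\|z_v-z'_v\|.$$

Take two states that differ only at $u$, by a vector $\delta$. If $u$ is chosen, they can be made equal. For $v\ne u$, the logarithm of the ratio of the two conditional distributions is, up to a constant,

$$f(z_v)=-\beta_{uv}\delta_2z_{v2}+f_v(z_v),$$

where $f_v$ comes from $F_1$. The change in $F_1$ caused by $\delta$ is a polynomial in the other nodes. By Lemmas 4 and 5(i) it is $\tilde O(\eta B_u|\delta|)$ at all admissible points. By both parts of Lemma 5, the Lipschitz constants $L_v$ of the functions $f_v$ satisfy

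$$\sum_vL_v\lesssim\eta B_u|\delta|.$$

Join the two conditional distributions by $\mu_t\propto\mu_0e^{tf}$, $0\le t\le1$. Lemma 7 applies to every $\mu_t$. For a function $\psi$ that is 1-Lipschitz in $\|\cdot\|$, it gives

$$w_v\Big|\frac d{dt}E_{\mu_t}\psi\Big|=w_v|\operatorname{Cov}(\psi,f)|\le\sqrt{w_v\operatorname{Var}\psi}\,\sqrt{w_v\operatorname{Var}f}\le0.8\beta_{uv}|\delta_2|+\tilde O(L_v).$$

By Kantorovich duality, the updates of $v$ can be coupled so that the expected distance grows by at most this amount. The sum over $v\ne u$ is at most

$$0.8b_u|\delta_2|+\tilde O(\theta^3B_u|\delta|)\le0.8w_u\|\delta\|.$$

So Proposition 2 applies with $\alpha=1/(5m)$. Positive distances lie between $n^{-O(1)}$ and $n^{O(1)}$. Hence $O(m\log n)$ steps give a sample with any prescribed inverse polynomial error.

The same argument works for $tF$ with $0\le t\le1$, if we replace $\beta_{uv}$ by $t\beta_{uv}$ and change $b_v$ and $B_v$ accordingly. We finish with the usual reduction from counting to sampling [6]. Let $Y(t)=\sum_ze^{tF(z)}\prod_v\omega_v(z_v)$. The value $Y(0)$ is a product of known sums. Choose a polynomially bounded integer $T\ge\max|F|$. Each ratio $Y((j+1)/T)/Y(j/T)$ is the expectation of $e^{F/T}\in[1/e,e]$ under a distribution that we can sample. By Hoeffding's inequality, polynomially many samples give all these ratios with relative error $n^{-A-1}/T$, with probability at least $3/4$. Lemma 6 completes the proof. □

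## 5. Hardness below the Threshold

It remains to show that the relation between $k^2$ and $\Delta n$ in Theorem 8 belongs to the problem itself. We reduce from vertex cover, using the familiar device of replacing each vertex by many copies. We need a hardness result [1] and the container lemma of Kleitman and Winston [7, 17].

**Proposition 3** *For some $\epsilon>0$, it is NP-hard to approximate the minimum size of a vertex cover of a cubic graph within a factor $1+\epsilon$.*

**Proposition 4** *Suppose that a graph has at most $n$ vertices, and that every set of $L$ vertices spans more than $Lh$ edges. Put $f=\lceil(L/h)\log n\rceil$. Then there are at most $(n+1)^f$ sets, each of size at most $L+f$, such that every independent set is contained in one of them.*

**Theorem 9** *Fix a rational $\gamma\in(1/2,1)$, and let $n$ be given in unary. It is NP-hard to approximate $\log\mathcal C_G(n)$ within $n^2$, even if all variables have $K=\lceil n^\gamma\rceil$ values, every node has at most two parents, $m\le n^3$, and $\Delta\le(K^2/n)\log^7n$.*

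**Proof 9** Let $H$ be a cubic graph with a large number $n$ of vertices and minimum vertex cover size $\tau$. We use the same $n$ as the data size. In this proof we put

$$s=n/K,\quad\ell=\lceil\log n\rceil,\quad L=\ell K,\quad h=\lceil\ell^3K/s\rceil,\quad D=\ell h.$$

For each vertex of $H$, create a *cloud* of $D$ roots. For each pair of roots in adjacent clouds, create $\ell^2$ leaves that have these two roots as parents. Then $\Delta=3D(\ell^2+1)$, and the stated bounds on $\Delta$ and $m$ hold.

Summing over the column of one leaf gives $K^n\prod\psi(N)$, where $\psi(N)=\mathcal C(K,N)/K^N$ and $N$ runs over the group sizes on its parent set. Thus $\mathcal C_G(n)=K^{n\cdot\#\text{leaves}}Y$, where $Y$ is the sum over the root columns $x_v$ of $\prod_v\hat P(x_v)$ times all the factors $\psi$. Here $\hat P(x_v)$ is the multinomial maximized likelihood. We claim that

$$\log Y=-nD\big(\tau\log s+O(n\log\ell)\big).\tag{13}$$

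Since $\log s\sim(1-\gamma)\log n$, an estimate of $\log Y$ within $n^2$ then determines $\tau$ within $o(n)$. As $\tau\ge n/2$, the theorem follows from Proposition 3.

*Lower bound.* Choose a prime $q\in[20s,40s]$. Since $q^2\le n$, we can place the rows on the points of $\mathbb F_q^2$ with at most $2n/q^2\le K/(10q)$ rows on each point. Each line then carries at most $K/10$ rows. Color $H$ properly with four directions of the plane, and fix a minimum vertex cover.

For a cloud outside the cover, require each column to give different values to any two rows on a common line in one of the four directions. If the rows are filled in turn, each has at least $K/2$ choices.

For a cloud in the cover, reserve $\lfloor K/q\rfloor$ separate values for each line in the direction of the cloud. Each row must use a value of its own line, and rows on the same point must get different values. Now each row has at least $K/(2q)$ choices.

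Two rows that agree in a column of a cloud in the cover lie at distinct points of a line in its direction. They therefore differ in every column of every adjacent cloud. So all factors $\psi$ equal $\psi(1)=1$. As $\hat P(x_v)\ge K^{-n}$, we get $Y\ge2^{-n^2D}q^{-nD\tau}$, which is the lower bound in (13).

*Upper bound.* The maximized likelihood of a column is at most the product of those of its parts, for any partition of the rows. Hence $\psi$ is submultiplicative. Since $\psi(2)=1/4+3/(4K)\le1/2$, we have $\psi(N)\le2^{-N/3}$ for $N\ge2$. We also use $\mathcal C(K,N)\le(n+1)^K\le e^n$ for $N\le n$.

Call a root cell $(i,v)$ *colliding* if row $i$ agrees with another row on $\{u,v\}$ for some root $u$ in an adjacent cloud. If there are $X$ such cells, the product of the factors $\psi$ is at most $2^{-\ell^2X/6}$. The tables with $X\ge10n^2D/\ell$ therefore contribute at most $e^{n^2D}s^{-n^2D}$, which is allowed by (13). For the other tables we bound the factors $\psi$ by one.

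For each cloud $a$, let $\Gamma_a$ be the graph that joins two rows if they agree in some column of the cloud. Call a set of $L$ rows *sparse* if it spans at most $Lh$ edges of $\Gamma_a$. Remove disjoint sparse sets as long as possible, and let $V_a$ be the set of remaining rows.

The *description* of a table consists of the positions of its colliding cells, the removed sets of each cloud, and the graphs induced on these sets. There are at most $2^{n^2D}n^{O(n^2h)}=e^{O(n^2D)}$ descriptions. Fix one of them, and order the clouds.

Let $I_a$ be the set of rows of $V_a$ that lie in no $V_b$ of an earlier adjacent cloud $b$. For each row $i$, the clouds $a$ with $i\in I_a$ form an independent set of $H$. Therefore

$$\sum_a(n-|I_a|)\ge n\tau.\tag{14}$$

Split $V_a\setminus I_a$ into at most three sets $U_b\subseteq V_b$, where $b$ runs over the earlier adjacent clouds. We now bound the total weight of one column of cloud $a$, given the description and all earlier clouds. We treat its parts separately.

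On a sparse set, the rows with a given value form a clique of the recorded graph. If these cliques have sizes $N$, the maximized likelihood is at most $(2/L)^L\prod N^{N-1}$. By Cayley's formula, the product counts the rooted forests whose trees span these cliques. The recorded graph has at most $\prod_i(1+\deg i)\le(1+2h)^L$ rooted spanning forests. Distinct values can be assigned to the trees of a forest in at most $K^K\le e^L$ ways. So the total weight on this set is at most

$$(6eh/L)^L\le(\ell^{O(1)}/s)^L.$$

Let $U$ be $U_b$ without the rows in which the present column has a colliding cell. On $U$, each value occupies an independent set of the known graph $\Gamma_b$. Since $U\subseteq V_b$, Proposition 4 applies, with $f\le s/\ell+1\le L$. There are $e^{O(n)}$ choices for the containers $C_1,\dots,C_K$ of the values and for the maximum likelihood parameters $\theta_1,\dots,\theta_K$. For each choice, the inequality of arithmetic and geometric means bounds the total weight by

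$$\prod_{i\in U}\ \sum_{j:\,i\in C_j}\theta_j\le\Big(\frac{2L}{|U|}\Big)^{|U|}\le e^n\Big(\frac{2\ell}s\Big)^{|U|}.$$

All remaining rows together have total weight at most $e^n$.

Thus each noncolliding cell of cloud $a$ outside the rows $I_a$ contributes a factor $1/s$, and all other factors amount to $\ell^{O(n)}$ per column. Multiplying over the $nD$ columns and using (14), we bound the weight of one description by $\ell^{O(n^2D)}s^{-nD\tau+X}$. Since $s^X\le e^{10n^2D}$, summing over the descriptions proves (13). □

The two theorems meet as follows. Fix $0<\gamma\le1$ and $0<\delta<1$. Consider the networks with at most $n^3$ nodes, at least $n^\gamma$ values per variable, and Markov blankets of size at most $n^\delta$. If $2\gamma>1+\delta$, their stochastic complexity can be computed to any fixed inverse polynomial precision in randomized polynomial time. If $2\gamma<1+\delta$, an error of $n^2$ is NP-hard to achieve. For the latter claim, apply Theorem 9 with a rational exponent strictly between $\max(\gamma,1/2)$ and $(1+\delta)/2$.

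## 6. Conclusions

We showed that for networks of size polynomial in $n$, the NML normalizing sum can be approximated in randomized polynomial time once $\min(n,\min_vK_v)$ exceeds $\sqrt{\Delta n}$ by a fixed power of $n$. No assumption on treewidth is needed. For $\Delta=n^\delta$ with $0<\delta<1$, the exponent of this threshold cannot be lowered unless NP = RP.

The degree of the running time grows with $A$ and $1/c$, and we do not claim that the algorithm is practical as it stands. The hard instances have growing Markov blankets, so our results leave open the case of bounded $\Delta$ with fewer than $\sqrt n$ values.

## References

[1] P. Alimonti and V. Kann. Some APX-completeness results for cubic graphs. *Theoretical Computer Science*, 237:123–134, 2000.

[2] R. Bubley and M. Dyer. Path coupling: A technique for proving rapid mixing in Markov chains. In *Proceedings of the 38th Symposium on Foundations of Computer Science*, 1997.

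[3] G. Freud. On the coefficients in the recursion formulae of orthogonal polynomials. *Proceedings of the Royal Irish Academy A*, 76:1–6, 1976.

[4] C. Greenhill and B. D. McKay. Asymptotic enumeration of sparse nonnegative integer matrices with specified row and column sums. *Advances in Applied Mathematics*, 41:459–481, 2008.

[5] M. Jerrum. A very simple algorithm for estimating the number of k-colorings of a low-degree graph. *Random Structures and Algorithms*, 7:157–165, 1995.

[6] M. Jerrum, L. Valiant, and V. Vazirani. Random generation of combinatorial structures from a uniform distribution. *Theoretical Computer Science*, 43:169–188, 1986.

[7] D. J. Kleitman and K. J. Winston. On the number of graphs without 4-cycles. *Discrete Mathematics*, 41:167–172, 1982.

[8] M. Koivisto. Parent assignment is hard for the MDL, AIC, and NML costs. In *Proceedings of the 19th Conference on Learning Theory*, 2006.

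[9] P. Kontkanen and P. Myllymäki. A linear-time algorithm for computing the multinomial stochastic complexity. *Information Processing Letters*, 103(6):227–233, 2007.

[10] A. Liebenau and N. Wormald. Asymptotic enumeration of digraphs and bipartite graphs by degree sequence. arXiv:2006.15797, 2020.

[11] T. Mononen and P. Myllymäki. Fast NML computation for Naive Bayes models. In *Proceedings of the 10th International Conference on Discovery Science*, 2007.

[12] T. Mononen and P. Myllymäki. Computing the NML for Bayesian forests via matrices and generating polynomials. In *Proceedings of the IEEE Information Theory Workshop*, 2008.

[13] T. Mononen and P. Myllymäki. On recurrence formulas for computing the stochastic complexity. In *Proceedings of the International Symposium on Information Theory and its Applications*, 2008.

[14] OpenAI. An FPRAS for cell-bounded contingency tables. Preprint, github.com/openai/math, 2026.

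[15] J. Rissanen. *Information and Complexity in Statistical Modeling*. Springer, 2007.

[16] T. Roos. Monte Carlo estimation of minimax regret with an application to MDL model selection. In *Proceedings of the IEEE Information Theory Workshop*, 2008.

[17] W. Samotij. Counting independent sets in graphs. *European Journal of Combinatorics*, 48:5–18, 2015.

[18] Yu. M. Shtarkov. Universal sequential coding of single messages. *Problems of Information Transmission*, 23:3–17, 1987.

[19] T. Silander, J. Leppä-aho, E. Jääsaari, and T. Roos. Quotient normalized maximum likelihood criterion for learning Bayesian network structures. In *Proceedings of the 21st International Conference on Artificial Intelligence and Statistics*, 2018.

[20] T. Silander, T. Roos, P. Kontkanen, and P. Myllymäki. Factorized normalized maximum likelihood criterion for learning Bayesian network structures. In *Proceedings of the 4th European Workshop on Probabilistic Graphical Models*, 2008.

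[21] W. Szpankowski and M. J. Weinberger. Minimax pointwise redundancy for memoryless models over large alphabets. *IEEE Transactions on Information Theory*, 58(7):4094–4104, 2012.
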